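# The Price of Relative Density-Ratio Fitting: Exact Convergence Exponents over All Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative density-ratio fitting (RuLSIF) compares two distributions through a kernel least-squares fit of $p/(\alpha p+(1-\alpha)p')$. It was introduced on the grounds that this function is smoother than $p/p'$, so that a larger $\alpha$ gives faster convergence. However, existing guarantees assume the regularity of the relative ratio rather than derive it. In this paper, we assume that the ordinary ratio has norm at most $B\ge2$ in a reproducing kernel Hilbert space, and we determine the best worst-case rate that RuLSIF can reach with *any* kernel and *any* regularization parameter. For both the ratio and the divergence, this rate is
$$n^{-\omega/(1+\omega)+o(1)},\qquad \omega=\min\Big\{1,\ \frac4\pi\arctan\sqrt{\frac{1-\alpha}{\alpha B}}\Big\}.$$
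Thus root-$n$ divergence estimation is lost as soon as $\alpha>1/(1+B)$, and the exponent tends to zero as $\alpha\to1$. The lower bound already holds for distributions whose ordinary ratio can be learned at the rate $\mathrm{polylog}(n)/n$. We also show that, for Gaussian kernel spaces, no model selection rule improves the exponent of ratio estimation by more than a constant factor.

## 1 Introduction

Homogeneity testing, outlier detection and covariate shift adaptation all require a comparison of two distributions $P$ and $P'$ from samples. A convenient tool is *unconstrained least-squares importance fitting* (uLSIF; Kanamori et al., 2009). It fits the *density ratio* $r=dP/dP'$ in a reproducing kernel Hilbert space (RKHS) by solving one linear system. Its rates are well understood when $r$ belongs to the RKHS (Nguyen et al., 2023; Zellinger et al., 2023).

Since $r$ can be large, Yamada et al. (2011) proposed to fit the *relative density-ratio*
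$$r_\alpha=\frac{r}{\alpha r+1-\alpha}$$
instead, and called the method *RuLSIF*. They bounded the error of the resulting divergence estimator by
$$\mathcal O_p\big(n^{-1/2}c\|r_\alpha\|_\infty+\lambda\max\{1,R(r_\alpha)^2\}\big),\tag{1}$$
where $R$ is the RKHS norm, $\lambda$ is the regularization parameter, and $c$ measures the spread of $r_\alpha$. Because $\|r_\alpha\|_\infty\le1/\alpha$, they concluded that a larger $\alpha$ is preferable. Later work has obtained rates under source conditions on $r_\alpha$ (Liu et al., 2026), and has integrated the same least-squares objective over $\alpha$ to estimate other divergences (Bach, 2026).

However, the comparison between values of $\alpha$ rests on the first term of Eq. (1) alone. It presupposes that an RKHS suited to $r_\alpha$ is available whenever one is available for $r$. A given kernel may fail this requirement, but one may hope that a better kernel repairs the failure.

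In this paper, we determine how much the best kernel can repair. The rate exponent equals $1/2$ up to $\alpha=1/(1+B)$ and then decreases strictly to zero. It is given by a harmonic measure, evaluated at the pole of the map $r\mapsto r_\alpha$. The lower bound imposes no boundedness, continuity or invariance on the kernel, which may also depend on $n$. To our knowledge, neither this exponent nor any lower bound for RuLSIF that covers all kernels was known.

The closest earlier work concerns learning halfspaces. Shalev-Shwartz et al. (2010) approximated sigmoids of RKHS functions using a power series in the kernel. Our upper bound combines their device with an optimal approximant. Daniely et al. (2014) proved lower bounds against all kernels by placing the feature vectors near a low-dimensional subspace, averaging over a symmetry group, and reducing to univariate polynomials. Our lower bound has the same outline. Their reduction loses powers of the sample size, which is harmless for their approximation ratios but would change our exponent. We give a reduction that loses only $n^{o(1)}$. It also rules out cancellation between underfitting and overfitting, which bias a divergence estimate in opposite directions.

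We use several other known ideas. Dual polynomials and the selector construction of Appendix B come from Sherstov (2011). Dimension counting is a standard source of kernel lower bounds (Kamath et al., 2020). Harmonic measure classically governs the stability of analytic continuation (Trefethen, 2020). Our telescoping step is similar in spirit to the ridge regression identity of Zhdanov and Kalnishkan (2013).

Section 2 formulates the problem, Section 3 presents and interprets the results, and Section 4 concludes. Formal statements and proofs are in Appendices A and B.

## 2 Estimation of Relative Pearson Divergence with Arbitrary Kernels

In this section, we define the distributions and the estimators under study.

### 2.1 Problem Formulation

We observe two independent i.i.d. samples of size $n$ from $P$ and $P'$, with empirical measures $P_n$ and $P'_n$. We write $\mu h=\int h\,d\mu$, and $\|\cdot\|_\mu$ for the $L_2(\mu)$-norm. For $0\le\alpha<1$, put
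$$Q=\alpha P+(1-\alpha)P',\qquad Q_n=\alpha P_n+(1-\alpha)P_n',\qquad \phi(u)=\frac{u}{\alpha u+1-\alpha}.$$
Then $r_\alpha=dP/dQ=\phi(r)$, and the *relative Pearson divergence* is $\mathrm{PE}_\alpha=\frac12\|r_\alpha-1\|_Q^2$.

Let $K$ be a measurable kernel with $K(x,x)\le1$ and a separable RKHS, whose norm is $\|\cdot\|_K$. For a fixed $B\ge2$, we consider the class
$$\mathcal P_K(B)=\{(P,P') : P\ll P',\ \text{some version of } r \text{ has } \|r\|_K\le B\}.$$
The feature map reduces every such $K$ to the linear kernel on the unit ball of $\ell_2$. The linear kernel is therefore the worst case.

### 2.2 Direct Approximation of Relative Density-Ratios

Let $L$ be any positive semidefinite kernel, not necessarily related to $K$, and let $\lambda>0$. RuLSIF is
$$\widehat g=\mathop{\rm argmax}_g\Big[J_n(g)-\frac\lambda2\|g\|_L^2\Big],\qquad J_n(g)=P_ng-\frac12Q_ng^2-\frac12 .$$
The two divergence estimators of Yamada et al. (2011) are
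$$\widehat{\mathrm{PE}}_\alpha=J_n(\widehat g),\qquad \widetilde{\mathrm{PE}}_\alpha=\frac12P_n\widehat g-\frac12=J_n(\widehat g)-\frac\lambda2\|\widehat g\|_L^2.\tag{2}$$
The last equality follows from stationarity in the direction $\widehat g$. Throughout, $\ell$ denotes any one of the three losses
$$\|\widehat g-r_\alpha\|_Q^2,\qquad|\widehat{\mathrm{PE}}_\alpha-\mathrm{PE}_\alpha|,\qquad|\widetilde{\mathrm{PE}}_\alpha-\mathrm{PE}_\alpha|.$$

### 2.3 Illustrative Example

Let $\alpha>0$ and $r(x)=B\langle\theta,x\rangle$ for a unit vector $\theta$. Then $r_\alpha(x)=F(\langle\theta,x\rangle)$, where
$$F(t)=\frac1\alpha\cdot\frac{t}{t+a},\qquad a=\frac{1-\alpha}{\alpha B}.\tag{3}$$
Increasing $\alpha$ lowers the maximum of $F$ on $[0,1]$. It also moves the pole $-a$ toward this interval.

A kernel chosen without knowledge of $\theta$ can represent every power $\langle\theta,x\rangle^k$ at a small cost in norm. Hence $F$ is cheap to represent if its Taylor series converges beyond the unit disc. This ceases to be true when the pole reaches the disc, at $\alpha=1/(1+B)$.

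## 3 Theoretical Analysis

Section 3.1 treats kernels and regularization parameters fixed before sampling. Section 3.2 treats data-driven choices.

### 3.1 Convergence Analysis for the Best Kernel

#### 3.1.1 Theoretical Results

For $0<\alpha<1$, define
$$\omega=\min\Big\{1,\frac4\pi\arctan\sqrt a\Big\},\qquad\kappa=\frac{\omega}{1+\omega}.$$
Theorems 1 and 2 show that, for the linear kernel $K$ and each of the three losses,
$$\inf_{L,\lambda}\ \sup_{(P,P')\in\mathcal P_K(B)}\mathbb E\,\ell=n^{-\kappa+o(1)}.\tag{4}$$
The upper bound holds for every $K$, with
$$L=\sum_{k\ge0}\frac{K^k}{(k+1)^2},\qquad\lambda=n^{\kappa-1}.\tag{5}$$

The lower bound uses only pairs supported in a known subspace of dimension $O(\log^8n)$. For these pairs, the model containing $r$ has bracketing entropy polylogarithmic in $1/\varepsilon$, uniformly in $n$. It therefore satisfies the entropy assumption of Yamada et al. (2011) with every exponent $\gamma>0$.

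For comparison, one can fit $r$ by uLSIF and then apply $\phi$. Proposition 3 shows that this estimates $r_\alpha$ with squared error $O(n^{-1}\log^8 n)$ on the same pairs. It also gives a root-$n$ estimator of $\mathrm{PE}_\alpha$ on all of $\mathcal P_K(B)$, for every $\alpha$.

#### 3.1.2 Interpretation

On pairs of polylogarithmic dimension, the best exponent of the squared ratio error has three regimes. It is $1$ at $\alpha=0$. It drops to $1/2$ for $0<\alpha\le1/(1+B)$. After that it decreases strictly, with $\kappa\sim\frac4\pi\sqrt a$ as $a\to0$.

At the threshold $\alpha=1/(1+B)$, the bound on $\|r_\alpha\|_\infty$ is $\phi(B)=(B+1)/2$. Root-$n$ divergence estimation is thus lost before the sup-norm bound has even been halved.

These facts are consistent with Eq. (1), but they show that its second term can dominate. For $\alpha>1/(1+B)$, no ball in the RKHS of a bounded kernel contains all the relative ratios, since Lemma 4 would then give the rate $n^{-1/2}$. In the sense relevant to kernel methods, relative ratios can be much rougher than ordinary ones.

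The lower bound concerns direct kernel fitting, and Proposition 3 shows that other estimators escape it. It is also a worst-case bound: the hard pairs depend on $n$, and their dimension grows slowly. It does not question the usefulness of relative ratios when $r$ is unbounded.

#### 3.1.3 Numerical Illustration

The table lists $\kappa$ for three values of $\alpha$ used by Yamada et al. (2011).

| | $\alpha=0.2$ | $\alpha=0.5$ | $\alpha=0.95$ |
|---|---|---|---|
| $B=2$ | 0.500 | 0.439 | 0.170 |
| $B=10$ | 0.418 | 0.281 | 0.084 |
| $B=100$ | 0.201 | 0.113 | 0.028 |

### 3.2 Convergence Analysis under Model Selection

#### 3.2.1 Theoretical Results

In practice, RuLSIF uses Gaussian basis functions centered at sample points, penalizes their coefficients, and is tuned by cross-validation. To cover such variants, call $\widehat g$ an *expansion estimator of order $A$* if it lies in a linear space of dimension at most $n^A$ that is determined by the pooled, unlabeled sample. The element of this space may be chosen by any rule. Order $2$ includes expansions at the sample points with up to $n/2$ candidate kernels and arbitrary regularization.

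Let $K$ be the Gaussian kernel and $B\ge12$. Theorem 8 shows that, in dimension $O(\log n)$, every expansion estimator has
$$\|\widehat g-r_\alpha\|_Q^2\ge n^{-12(A+1)\sqrt a}\tag{6}$$
with probability tending to one, for some pair in $\mathcal P_K(B)$.

#### 3.2.2 Interpretation

The estimator given by Eq. (5) is itself an expansion estimator of order $2$. Hence the best exponent in this larger family is also of order $\sqrt a$ as $a\to0$, and cross-validation cannot remove the deterioration. Unlike Eq. (4), this statement concerns only the ratio loss and does not identify the constant.

## 4 Conclusion

We determined the best convergence exponent of RuLSIF over all kernels when the ordinary ratio lies in an RKHS ball. The exponent never increases with $\alpha$, and it falls below $1/2$ exactly when $\alpha>1/(1+B)$. When a good kernel model for the ordinary ratio is available, it can therefore be polynomially better to fit that ratio and transform it afterwards. The exact exponent under data-driven kernel selection remains open.

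## Appendix A. Technical Details of the Convergence Analysis for the Best Kernel

### A.1 Results

Below, $c$ and $C$ are positive constants depending only on $\alpha$ and $B$, and $n$ is sufficiently large. Asymptotic notation is uniform in the kernel and in the pair. Unless stated otherwise, $0<\alpha<1$.

**Theorem 1.** *For every $K$, RuLSIF with the choice (5) satisfies $\mathbb E\,\ell\le Cn^{-\kappa}\log^4n$ on $\mathcal P_K(B)$. If $a>1$, the logarithmic factor can be omitted.*

**Theorem 2.** *Let $K$ be the linear kernel on the unit ball of $\ell_2$, let $\eta>0$, and let $n\ge n_0(\alpha,B,\eta)$. For every $L$, every $\lambda>0$ and each of the three losses, some pair in $\mathcal P_K(B)$ satisfies*
$$\mathbb E\,\ell\ge n^{-\kappa-\eta}.$$
*This pair is finitely supported in the span of the first $O(\log^8n)$ coordinates. For $0<\varepsilon\le1$, the unit ball of the RKHS of $K$ has $\varepsilon$-bracketing entropy at most $C\log^{17}(e/\varepsilon)$ in both $L_2(P)$ and $L_2(P')$.*

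**Proposition 3.** *Let $\widehat r$ be uLSIF with kernel $K$, clipped to $[0,B]$, and let $\check g=\phi(\widehat r)$.*

*(a) With $\lambda=n^{-1/2}$, we have $\mathbb E\|\check g-r_\alpha\|_Q^2\le Cn^{-1/2}$ on $\mathcal P_K(B)$. Computing $\check g$ on half of the data and evaluating $J_n$ on the other half estimates $\mathrm{PE}_\alpha$ with expected error at most $Cn^{-1/2}$.*

*(b) With $\lambda=n^{-1}\log^2n$, we have $\mathbb E\|\check g-r_\alpha\|_Q^2\le Cn^{-1}\log^8n$ on the pairs of Theorem 2.*

We write $f=r_\alpha$ and $\Phi(x)=L(\cdot,x)$. Every pair in $\mathcal P_K(B)$ satisfies $0\le f\le\phi(B)$ almost everywhere, and
$$P=fQ,\qquad(1-\alpha)P'=(1-\alpha f)Q.\tag{7}$$
Conversely, let $\mu$ be a probability measure, and let $0\le f\le\phi(B)$ with $\mu f=1$. Then Eq. (7) with $Q=\mu$ defines a pair with $r=\phi^{-1}(f)$, which we denote by $[\mu,f]$.

For any $h\in L_2(Q)$, the variable
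$$P_nh-Q_n(fh)=P_n[(1-\alpha f)h]-(1-\alpha)P_n'[fh]$$
has mean zero. By Eq. (7), its variance is at most
$$\frac1nQ[\sigma^2(f)h^2]\le\frac Cn\|h\|_Q^2,\qquad\sigma^2(u)=u(1-\alpha u)^2+(1-\alpha)u^2(1-\alpha u).\tag{8}$$

The upper bounds rest on a standard ridge regression estimate.

**Lemma 4.** *Let $0\le\alpha<1$ and $n^{-1}\log^2n\le\lambda\le1$. Let $L$ have a separable RKHS and $L(x,x)\le2$. Suppose $|g^\circ-f|\le\delta\le1$ holds $Q$-a.e. Put $\Sigma=Q[\Phi\otimes\Phi]$ and*
$$\mathcal N=\operatorname{tr}[\Sigma(\Sigma+\lambda)^{-1}],\qquad\mathcal E=\delta^2+\lambda\|g^\circ\|_L^2+\frac{1+\mathcal N}{n}.$$
*Then $\mathbb E\|\widehat g-f\|_Q^2\le C\mathcal E$, and both divergence estimators have expected error at most $C(\mathcal E+n^{-1/2})$.*

For the lower bound we may take $\lambda=1$, after replacing $L$ by $L/\lambda$. For a finitely supported $\mu$, let $T_\mu$ be the integral operator of $L$ on $L_2(\mu)$, and define the norms
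$$\rho_j(\mu,h)=\langle h,(I+T_\mu)^{-j}h\rangle_\mu^{1/2},\qquad j=1,2.$$
Then $\rho_2\le\rho_1\le\|h\|_\mu$. Moreover,
$$\rho_1(\mu,h)^2=\min_g\big[\|h-g\|_\mu^2+\|g\|_L^2\big],$$
and $\rho_2(\mu,h)$ equals $\|h-g\|_\mu$ at the minimizer. The next lemma reduces all three losses to these norms.

**Lemma 5.** *Let $\lambda=1$. Consider a pair $[\mu,f]$ in which $\mu$ has $S$ atoms, each of mass at least $n^{-1}\log^2n$. On these atoms, put $\zeta=(P_n-fQ_n)/\mu$. Then*
$$\|\zeta\|_\mu^2=\frac1n\sum_x\sigma^2(f(x))+O_p\Big(\frac{\sqrt S}n\Big),\qquad\mathbb E\,\rho_1(\mu,\zeta)^2\le\frac Cn\operatorname{tr}(I+T_\mu)^{-1}.\tag{9}$$
*Furthermore, there are random variables $\Delta_1,\Delta_2\ge0$ with*
$$\Delta_j\ge(1-o_p(1))\,\big|\rho_j(\mu,f)-\|\zeta\|_\mu\big|-\rho_1(\mu,\zeta)-o_p(1)\|\zeta\|_\mu\tag{10}$$
*such that*
$$\begin{aligned}|\widetilde{\mathrm{PE}}_\alpha-\mathrm{PE}_\alpha|&\ge\Delta_1^2/2-O_p(n^{-1/2}),\\ |\widehat{\mathrm{PE}}_\alpha-\mathrm{PE}_\alpha|&\ge\Delta_2^2/2-O_p(n^{-1/2}),\\ \|\widehat g-f\|_Q^2&\ge(1-o_p(1))\Delta_2^2.\end{aligned}\tag{11}$$

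The hard pairs are built from words. Set
$$q=\lceil\log^2n\rceil,\qquad d=q^3,\qquad k_0=\Big\lceil\frac{4\log n}{\log(q-1)}\Big\rceil=o(\log n).$$
Identify $x\in\Omega=\mathbb Z_q^d$ with the unit vector $d^{-1/2}\sum_ie_{i,x_i}\in\mathbb R^{qd}$. Then $\langle\theta,x\rangle$ is the fraction of positions at which the words $\theta$ and $x$ agree. Let $e_0$ be one further coordinate vector.

Let $U$ be the uniform distribution on $\Omega$, and let $U_{\theta,j}$ be uniform on the words that agree with $\theta$ in exactly $j$ positions. A character $\chi$ of $\mathbb Z_q^d$ has *weight* $k$ if it depends on exactly $k$ coordinates. Let $\beta=1/(q-1)$, and let $I$ be a uniformly random $j$-subset of $\{1,\dots,d\}$. A nontrivial character of $\mathbb Z_q$ averages to $-\beta$ over the nonzero elements. Hence $U_{\theta,j}\chi=H_k(j)\chi(\theta)$, where
$$H_k(j)=\mathbb E\prod_{i\le k}\big(1_{i\in I}-\beta1_{i\notin I}\big)=\sum_{l=0}^k\binom kl(-\beta)^{k-l}(1+\beta)^l\frac{(j)_l}{(d)_l}.\tag{12}$$
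Here $(j)_l$ is the falling factorial, and $H_k$ is a normalized Krawtchouk polynomial.

**Lemma 6.** *For $1/n\le\tau\le1$, there are $y_0,\dots,y_d$ with $\sum_j|y_j|\le1$ such that the numbers $W_k=\sum_jy_jH_k(j)$ satisfy $W_k=0$ for $k<k_0$ and $|W_k|\le\tau$ for $k_0\le k\le d$, and*
$$\epsilon:=\sum_jy_jF(j/d)\ge\tau^\omega n^{-o(1)}.$$

The last lemma combines the exact constraints of Carathéodory's theorem with an error bound of Maurey type.

**Lemma 7.** *Suppose that a subspace $V$ of dimension at most $N$ satisfies $\operatorname{dist}(\Phi(x),V)^2\le v_0$ for all $x\in\Omega$, where $v_0>0$. Let $h$ be a function and $w$ a signed measure on $\Omega$ with $\|w\|_1\le1$. Then some signed measure $\bar w$ on $\Omega$ with at most $3N+4$ atoms satisfies*
$$\|\bar w\|_1\le1,\qquad\bar wh=wh,\qquad\|\bar w\Phi\|_L^2\le\|w\Phi\|_L^2+2v_0/N.$$

### A.2 Proof of Lemma 4

We use the following form of Lemma 3.6 of Rudi et al. (2013). Let $\mathsf C$ and $\mathsf C_n$ be the population and empirical second-moment operators of $n$ i.i.d. vectors in the unit ball of a separable Hilbert space. If $t\ge9n^{-1}\log(n/\delta')$, then $\mathsf C+t\preceq2(\mathsf C_n+t)$ with probability at least $1-\delta'$. (The case $t>\|\mathsf C\|$ is trivial.)

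Apply this to each sample. With probability at least $1-2n^{-10}$, all $h$ satisfy
$$\|h\|_Q^2+\lambda\|h\|_L^2\le2|h|_n^2,\qquad\text{where }|h|_n^2=Q_nh^2+\lambda\|h\|_L^2.$$
The complementary event contributes $O(n^{-8})$ to each risk. Indeed, $\lambda\|\widehat g\|_L^2\le P_n\widehat g$ implies $\|\widehat g\|_\infty\le2/\lambda\le2n$.

Put $Z=\|(\Sigma+\lambda)^{-1/2}(P_n\Phi-Q_n(f\Phi))\|_L$. Summing Eq. (8) over an orthonormal basis gives $\mathbb EZ^2\le C\mathcal N/n$. On the good event, stationarity in the direction $h=\widehat g-g^\circ$ gives
$$\begin{aligned}|h|_n^2&=[P_nh-Q_n(fh)]+Q_n[(f-g^\circ)h]-\lambda\langle g^\circ,h\rangle_L\\&\le\big(\sqrt2Z+\delta+\sqrt\lambda\|g^\circ\|_L\big)|h|_n .\end{aligned}$$
Thus the expectation of $|h|_n^2$ on this event is at most $C\mathcal E$. This proves the first claim.

By Eq. (2) and expansion of the quadratic objective about its maximizer,
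$$\widetilde{\mathrm{PE}}_\alpha=J_n(g^\circ)-\frac\lambda2\|g^\circ\|_L^2+\frac12|h|_n^2,\qquad\widehat{\mathrm{PE}}_\alpha=\widetilde{\mathrm{PE}}_\alpha+\frac\lambda2\|g^\circ+h\|_L^2.$$
For every fixed $g$,
$$\mathbb EJ_n(g)=\mathrm{PE}_\alpha-\tfrac12\|g-f\|_Q^2.\tag{13}$$
Since $|g^\circ|\le B+1$ a.e., the variance of $J_n(g^\circ)$ is at most $C/n$. The second claim follows. ∎

### A.3 Proofs of Theorem 1 and Proposition 3

The function $r/B$ has $K$-norm at most one and takes values in $[0,1]$ $Q$-a.e. The tensor-power feature map of the kernel (5) shows that, for $G(t)=\sum_kG_kt^k$,
$$\|G(r/B)\|_L^2\le\sum_k(k+1)^2G_k^2.$$
We apply Lemma 4 with $g^\circ=G(r/B)$. Note that $\mathcal N\le2/\lambda$ and $\lambda^\omega=1/(n\lambda)=n^{-\kappa}$.

If $a>1$, take $G=F$. Then $\delta=0$ and $\|g^\circ\|_L\le C$, which gives the rate $n^{-1/2}$.

If $a\le1$, put $s=\pi^{-1}\log(1/\lambda)$ and $R=1+1/s$, and define
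$$\Psi(t)=\cos\Big(s\log\frac{1+\sqrt{t/R}}{1-\sqrt{t/R}}\Big).$$
This expression is even in the square root, so $\Psi$ is analytic for $|t|<R$. The logarithm has imaginary part in $(-\pi/2,\pi/2)$ and is real on $[0,1]$. Hence $|\Psi|\le\lambda^{-1/2}$ on the disc, and $|\Psi|\le1$ on $[0,1]$. Since $\arctan\sqrt a-\arctan\sqrt{a/R}\le1/(2s)$, we also have
$$\Psi(-a)=\cosh\big(2s\arctan\sqrt{a/R}\big)\ge\frac{\lambda^{-\omega/2}}{2e}.$$

Now set
$$G(t)=\frac1\alpha\Big[1-\frac a{t+a}\Big(1-\frac{\Psi(t)}{\Psi(-a)}\Big)\Big].$$
The singularity at $-a$ is removable, and $|G-F|\le C\lambda^{\omega/2}$ on $[0,1]$. Because $R-a\ge1/s$, the maximum principle gives $|G|\le Cs\lambda^{(\omega-1)/2}$ for $|t|<R$. By Parseval's identity,
$$\sum_k(k+1)^2G_k^2\le\sup_k\frac{(k+1)^2}{R^{2k}}\cdot\sup_{|t|<R}|G(t)|^2\le Cs^4\lambda^{\omega-1}.$$
Thus $\mathcal E\le Cn^{-\kappa}\log^4n$, and Theorem 1 follows.

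For Proposition 3, apply Lemma 4 with $\alpha=0$, $L=K$ and $g^\circ=r$. In part (b), $\mathcal N$ is at most the dimension $O(\log^8n)$. Clipping does not increase the error. For $u,r\ge0$,
$$(\phi(u)-\phi(r))^2(\alpha r+1-\alpha)\le\frac{(u-r)^2}{1-\alpha}.$$
Therefore $\|\check g-f\|_Q^2\le\|\widehat r-r\|_{P'}^2/(1-\alpha)$. The claim about the divergence follows from Eq. (13) and the boundedness of $\check g$. ∎

### A.4 Proof of Lemma 5

By Eq. (8), the covariance operator $\mathsf C$ of $\zeta$ in $L_2(\mu)$ satisfies $\mathsf C\preceq(C/n)I$. This gives the second part of Eq. (9). The binomial variances give
$$\mathbb E\|\zeta\|_\mu^2=n^{-1}\sum_x\sigma^2(f(x))+O(1/n).$$
Moreover, $\zeta$ is a sum of $2n$ independent centered vectors, each of squared norm at most $C/(n^2\min_x\mu(x))\le C/n$. Expanding the square,
$$\operatorname{Var}\|\zeta\|_\mu^2\le(C/n)\operatorname{tr}\mathsf C+2\operatorname{tr}\mathsf C^2\le CS/n^2.$$
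This proves Eq. (9).

Chernoff's inequality and a union bound give $\delta:=\max_x|Q_n(x)/\mu(x)-1|=o_p(1)$. We work on the event $\delta\le1/2$. There, for all $h$,
$$\rho_j(Q_n,h)=(1+O(\delta))\rho_j(\mu,h).\tag{14}$$
For $j=1$, this is immediate from the variational formula. For $j=2$, let $g$ and $g+u$ be the minimizers for $\mu$ and $Q_n$. Subtracting their stationarity conditions gives
$$\|u\|_{Q_n}^2+\|u\|_L^2=(Q_n-\mu)[(h-g)u]\le\delta\|h-g\|_\mu\|u\|_\mu.$$
So $\|u\|_\mu\le2\delta\rho_2(\mu,h)$, and Eq. (14) follows.

Put $\widehat f=P_n/Q_n$, and define
$$D=\|\widehat f-f\|_{Q_n},\qquad\widehat\rho_j=\rho_j(Q_n,\widehat f),\qquad\Delta_j=|\widehat\rho_j-D|.$$
Since $\widehat f-f=\zeta\mu/Q_n$, we have $\|\widehat f-f-\zeta\|_\mu\le2\delta\|\zeta\|_\mu$. Eq. (10) now follows from Eq. (14) and the triangle inequality for $\rho_j$.

Finally, every $g$ satisfies $2J_n(g)+1=\|\widehat f\|_{Q_n}^2-\|\widehat f-g\|_{Q_n}^2$. Hence $\widehat g$ is the minimizer defining $\widehat\rho_1$, and
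$$\widetilde{\mathrm{PE}}_\alpha-J_n(f)=\frac{D^2-\widehat\rho_1^2}2,\qquad\widehat{\mathrm{PE}}_\alpha-J_n(f)=\frac{D^2-\widehat\rho_2^2}2,\qquad\|\widehat g-f\|_{Q_n}\ge\Delta_2 .$$
Since $|D^2-\widehat\rho_j^2|\ge\Delta_j^2$ and $J_n(f)=\mathrm{PE}_\alpha+O_p(n^{-1/2})$, we obtain Eq. (11). ∎

### A.5 Proof of Lemma 6

By linear programming duality, the largest feasible $\epsilon$ equals
$$\min_{b_0,\dots,b_d}\Big[\max_{0\le j\le d}\Big|F(j/d)-\sum_kb_kH_k(j)\Big|+\tau\sum_{k\ge k_0}|b_k|\Big].$$
Fix a minimizer, so that $\sum_{k\ge k_0}|b_k|\le\epsilon/\tau$. Fix also $R\in(1/2,1)$, with $R>a$ if $a<1$.

We need two bounds on $H_k$. For $k\le q$ and complex $|t|\le1$, the sum in Eq. (12) gives
$$|H_k(dt)|\le(1+2\beta)^q\Big(\frac{d+q}{d-q}\Big)^q\le C.$$
For $k>q$ and integers $0\le j\le Rd$, take absolute values inside the expectation in Eq. (12), expand, and use $(j)_l/(d)_l\le(j/d)^l$. For large $n$, this gives
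$$|H_k(j)|\le(\beta+(1-\beta)R)^q\le1/n\le\tau.$$

Define the polynomials
$$\Gamma_0(t)=(t+a)\sum_{k<k_0}b_kH_k(dt)-\frac t\alpha,\qquad\Gamma_1(t)=(t+a)\sum_{k=k_0}^qb_kH_k(dt),$$
and let $\Gamma=\Gamma_0+\Gamma_1$. Then
$$\Gamma(-a)=\Gamma_0(-a)=a/\alpha.$$
The first bound gives $|\Gamma_1|\le C\epsilon/\tau$ on the unit disc. The second gives $|\Gamma|\le C\epsilon$ at the points $j/d\in[0,R]$.

By Markov's inequality for polynomials, $\max_{[0,R]}|\Gamma'|\le4(q+1)^2\max_{[0,R]}|\Gamma|$. Since $d=q^3$, it follows that $|\Gamma|\le C\epsilon$ on all of $[0,R]$. Consequently, $|\Gamma_0|\le C\epsilon/\tau$ on $[0,1/2]$.

By Bernstein's inequality, a polynomial of degree $k$ that is bounded by one on $[-1,1]$ is bounded by $(2|z|+1)^k$ at any complex $z$. As $\deg\Gamma_0\le k_0$, we obtain
$$|\Gamma_0(t)|\le C^{k_0}\epsilon/\tau\qquad\text{for }|t|\le\max(1,a).$$
If $a\ge1$, evaluating at $-a$ gives $\epsilon\ge C^{-k_0}\tau=\tau n^{-o(1)}$, as required.

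Suppose $a<1$. On the slit disc $\{|t|<R\}\setminus[0,R]$, consider the bounded harmonic function
$$u(t)=\frac2\pi\arg\frac{1+\sqrt{t/R}}{1-\sqrt{t/R}},$$
with the square root taken in the upper half-plane. It equals $0$ on the slit and $1$ on the circle. We have $|\Gamma|\le C\epsilon$ on the slit and $|\Gamma|\le C^{k_0}\epsilon/\tau$ on the circle. The maximum principle for $\log|\Gamma|$ (the two-constants theorem; Ransford, 1995) gives
$$a/\alpha\le(C\epsilon)^{1-u(-a)}\big(C^{k_0}\epsilon/\tau\big)^{u(-a)}.$$
Thus $\epsilon\ge\tau^{u(-a)}n^{-o(1)}$. Since $\tau\ge1/n$ and $u(-a)=\frac4\pi\arctan\sqrt{a/R}\to\omega$ as $R\uparrow1$, the lemma follows. ∎

### A.6 Proof of Lemma 7

By splitting atoms, write $w=\sum_it_is_i\delta_{x_i}$ with $s_i=\pm1$, $0\le t_i\le1/N$ and $\sum_it_i\le1$. Let $\psi_i$ be the component of $s_i\Phi(x_i)$ orthogonal to $V$.

Consider the weights $t_i'\in[0,1/N]$ that preserve $\sum_it_i$, the value $wh$, and the projection of $w\Phi$ onto $V$. These are at most $N+2$ linear constraints. Among such weights, choose a minimizer of
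$$\Big\|\sum_it_i'\psi_i\Big\|_L^2-2v_0\sum_it_i'^2,$$
and let $\bar w=\sum_it_i's_i\delta_{x_i}$. Comparing with $t$ and using $\sum_it_i'^2\le1/N$ gives the norm bound.

Let $k$ be the number of weights strictly between $0$ and $1/N$. By second-order optimality, the Gram matrix of the corresponding $\psi_i$ is at least $2v_0$ on a subspace of dimension at least $k-N-2$. Its trace is at most $kv_0$, so $k\le2N+4$. At most $N$ further weights equal $1/N$. ∎

### A.7 Proof of Theorem 2

We may assume that $\lambda=1$ and $\eta<1/4$, and that $\kappa+\eta<1/2$ if $\kappa<1/2$. Fix the index $j\in\{1,2\}$ that corresponds to the loss in Eq. (11). Put
$$N=\lceil n^{1-\kappa-\eta/3}\rceil,\qquad m_0=e^{-\sqrt{\log n}},\qquad v_0=N/m_0^2.$$
We will construct a pair satisfying the hypotheses of Lemma 5 for which
$$\Pr\big(\Delta_j^2\ge n^{-\kappa-\eta/2}\big)=1-o(1).\tag{15}$$

If $\Phi(\Omega)$ spans at most $N$ dimensions, let $V$ be its span. Otherwise, choose $x_1,\dots,x_N\in\Omega$ to maximize the determinant of their Gram matrix $\mathbf G$, and let $V$ be the span of their feature vectors. Put
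$$v=\max_{x\in\Omega}\operatorname{dist}(\Phi(x),V)^2.$$

**Case 1: $v>v_0$ (the kernel overfits).**

By maximality of the determinant, each $\Phi(x_i)$ has squared distance at least $v$ from the span of the others. Equivalently, $(\mathbf G^{-1})_{ii}\le1/v$. Let
$$\mu=(1-m_0)\delta_{e_0}+\frac{m_0}N\sum_{i=1}^N\delta_{x_i}.$$
In the orthonormal basis of normalized point indicators, $T_\mu$ has $(m_0/N)\mathbf G$ as a principal submatrix. By eigenvalue interlacing,
$$\operatorname{tr}(I+T_\mu)^{-1}\le1+\frac{N^2}{m_0v}\le1+m_0N.$$

For $u\in[0,1]$, let $f_u=u/\sqrt q$ at every $x_i$, and determine $f_u(e_0)=1+o(1)$ from $\mu f_u=1$. The constant function $1$ on $\Omega$ is a linear functional of norm $\sqrt q$. Since $\phi^{-1}(t)\le t$ for $t\le1$, the ratio $\phi^{-1}(f_u)$ is a linear functional of squared norm at most $2+o(1)$. Hence $[\mu,f_u]\in\mathcal P_K(B)$. All atoms have mass at least $m_0/N\ge n^{-1}\log^2n$.

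Put $s^2=N/(n\sqrt q)=n^{-\kappa-\eta/3-o(1)}$. Since $\sigma^2(t)=t+O(t^2)$ and $m_0\sqrt q\to0$, Eq. (9) gives
$$\|\zeta\|_\mu=(\sqrt u+o_p(1))s,\qquad\rho_1(\mu,\zeta)=o_p(s).$$

Because $f_u$ is affine in $u$, the function $b(u)=\rho_j(\mu,f_u)/s$ is convex. It therefore cannot stay close to $\sqrt u$. Indeed, if $b(0)<1/8$ and $b(1)<9/8$, then $b(1/4)<3/8$. So some $u\in\{0,1/4,1\}$ has $|b(u)-\sqrt u|\ge1/8$. For this $u$, Eq. (10) gives $\Delta_j\ge(1/8-o_p(1))s$, which proves Eq. (15).

**Case 2: $v\le v_0$ (the kernel underfits).**

*Step 1: a direction that the kernel approximates poorly.* Apply Lemma 6 with $\tau=v_0^{-1/2}$. Since $\omega(1-\kappa)=\kappa$,
$$\epsilon^2\ge n^{-\kappa+\omega\eta/3-o(1)}.\tag{16}$$
For $\theta\in\Omega$, put $f_\theta(x)=F(\langle\theta,x\rangle)$ and $w_\theta=\sum_ly_lU_{\theta,l}$. Define two operators on $L_2(U)$ by
$$(\mathsf W\varphi)(\theta)=w_\theta\varphi,\qquad(\mathsf M\varphi)(\theta)=U(f_\theta\varphi).$$
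By Eq. (12), both are diagonal in the characters, with eigenvalues $W_k$ and $M_k$ that depend only on the weight $k$. In particular, $\|\mathsf W\|\le\tau$.

The Hilbert–Schmidt norm of $\mathsf M$ is at most $1/\alpha$, and there are at least $(q-1)^k$ characters of weight $k$. Hence $|M_k|\le1/(\alpha n^2)$ for $k\ge k_0$. As $W_k=0$ for $k<k_0$, we obtain $\|\mathsf W\mathsf M\|\le1/(\alpha n^2)$.

On $\Omega$, write $L(x,x')=\sum_i\xi_i\varphi_i(x)\varphi_i(x')$, with $\xi_1\ge\xi_2\ge\cdots$ and real $\varphi_i$ orthonormal in $L_2(U)$. The variational characterization of eigenvalues gives
$$\sum_{i>N}\xi_i\le U[\operatorname{dist}(\Phi,V)^2]\le v_0.$$
The first $N$ eigenvalues may be arbitrarily large, so we remove their directions:
$$w_\theta'=w_\theta-\sum_{i\le N}(\mathsf W\varphi_i)(\theta)\,\varphi_i\,U.$$
Averaging over a uniform $\theta$ yields
$$\begin{aligned}\mathbb E_\theta\|w_\theta'\|_1^2&\le2+2N\tau^2\le4,\\ \mathbb E_\theta\|w_\theta'\Phi\|_L^2&=\sum_{i>N}\xi_i\|\mathsf W\varphi_i\|_U^2\le1,\\ \mathbb E_\theta\,w_\theta'f_\theta&=\epsilon-\sum_{i\le N}\langle\mathsf W\varphi_i,\mathsf M\varphi_i\rangle_U\ge\epsilon-\frac1{\alpha n}\ge\frac\epsilon2.\end{aligned}$$
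Since $\sqrt5/5<1/2$, some $\theta$ satisfies
$$w'_\theta f_\theta>\frac\epsilon5\big(\|w'_\theta\|_1^2+\|w'_\theta\Phi\|_L^2\big)^{1/2}.$$
Fix this $\theta$, divide $w'_\theta$ by the square root, and apply Lemma 7. We obtain $\bar w$ with at most $3N+4$ atoms and
$$\|\bar w\|_1\le1,\qquad\|\bar w\Phi\|_L\le2/m_0,\qquad\bar wf_\theta\ge\epsilon/5.\tag{17}$$

*Step 2: a family of admissible pairs.* Consider the two targets
$$f^{(1)}(x)=\phi(B\langle\theta,x\rangle),\qquad f^{(2)}(x)=\phi(B\langle e_0,x\rangle).$$
Both equal $1$ at $z=(\theta+e_0)/B$, and $\|z\|\le1/\sqrt2$. Their difference $h=f^{(1)}-f^{(2)}$ vanishes at $z$ and equals $f_\theta$ on $\Omega$.

Let $\nu_0$ be the average of $|\bar w|/\|\bar w\|_1$ and the uniform distribution on the support of $\bar w$. For a small constant $c_1>0$, define $z'=u_1\theta+u_2e_0$ by
$$\phi(Bu_i)=\frac{1-c_1\nu_0f^{(i)}}{1-c_1},\qquad i=1,2.$$
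Since $0\le\nu_0f^{(i)}\le1/\alpha$, we can choose $c_1=c_1(\alpha,B)$ so that $u_1,u_2>0$ and $\|z'\|\le1$. For $0<m\le m_0$, put
$$\nu=c_1\nu_0+(1-c_1)\delta_{z'},\qquad\mu_m=(1-m)\delta_z+m\nu.$$
Then $\mu_mf^{(i)}=1$, so $[\mu_m,f^{(i)}]\in\mathcal P_K(B)$ for $i=1,2$.

*Step 3: choosing the mass.* Let $\Lambda(m)=\rho_1(\mu_m,h)^2$. We have $\mu_{m_0}\ge c_1m_0|\bar w|/2$. By Eq. (17), every $g$ in the RKHS satisfies
$$\frac\epsilon5\le\bar w(h-g)+\bar wg\le\sqrt{\frac2{c_1m_0}}\,\|h-g\|_{\mu_{m_0}}+\frac2{m_0}\|g\|_L.$$
Together with Eq. (16), this gives
$$\Lambda(m_0)\ge cm_0^2\epsilon^2\ge n^{-\kappa+\omega\eta/3-o(1)}.$$

On the other hand, taking $g=0$ and using $h(z)=0$ gives $\Lambda(m)\le m/\alpha^2$. Since $\mu_{2m}\le2\mu_m$, inserting the minimizer for $\mu_m$ into the problem for $\mu_{2m}$ gives
$$\Lambda(2m)\le\Lambda(m)+\rho_2(\mu_m,h)^2.$$
Halve $m$, starting from $m_0$, until it lies in $[n^{-\kappa},2n^{-\kappa})$. This takes at most $\log_2n$ steps and ends with $\Lambda(m)\le Cn^{-\kappa}$. By telescoping, some $m\in[n^{-\kappa},m_0]$ has $\rho_2(\mu_m,h)^2\ge4n^{-\kappa}$. The triangle inequality then gives an $i$ with
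$$\rho_1(\mu_m,f^{(i)})\ge\rho_2(\mu_m,f^{(i)})\ge n^{-\kappa/2}.$$

The measure $\mu_m$ has $O(N)$ atoms, each of mass at least $cm/N\ge cn^{\eta/3-1}$. So Lemma 5 applies to $[\mu_m,f^{(i)}]$, and $\|\zeta\|_\mu^2=O_p(N/n)=o_p(n^{-\kappa})$. Eq. (10) gives $\Delta_j\ge(1-o_p(1))n^{-\kappa/2}$, which proves Eq. (15).

**The three losses.** Eqs. (11) and (15) prove the risk bound for the ratio loss. They also prove it for both divergence losses when $\kappa<1/2$.

When $\kappa=1/2$, the divergence bound follows from a two-point argument. Let $P'$ be uniform on two coordinate vectors, and let $P$ give them masses $u$ and $1-u$. Then $\|r\|_K\le2$. Since $t\phi(t)$ is strictly convex, $\mathrm{PE}_\alpha$ has a positive derivative at $u=3/4$. For small $c$, the experiments with $u=3/4$ and $u=3/4+cn^{-1/2}$ are within total variation distance $1/2$. Hence every estimator has expected error of order at least $n^{-1/2}$ on one of them. The remaining claims are trivial for these two pairs.

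**Dimension and entropy.** The pairs in Cases 1 and 2 are supported in dimension $q^4+1=O(\log^8n)$. By Eq. (7), both $P$ and $P'$ put mass at most $Cm_0$ outside a single atom.

For $\varepsilon\ge C\sqrt{m_0}$, use brackets of length $\varepsilon/2$ at that atom and equal to $[-1,1]$ elsewhere. Then $O(1/\varepsilon)$ brackets suffice. For smaller $\varepsilon$, a Euclidean net gives entropy at most $(q^4+1)\log(C/\varepsilon)$. In this range $\log n\le C\log^2(e/\varepsilon)$, so the entropy is at most $C\log^{17}(e/\varepsilon)$. ∎

## Appendix B. Technical Details of the Convergence Analysis under Model Selection

### B.1 Results

**Theorem 8.** *Fix $0<\alpha<1$, $B\ge12$ and $A\ge1$. Let $d$ be the smallest even integer with $2^d\ge n^{A+1}$, and let $K(x,x')=e^{-\|x-x'\|^2/2}$ on $\mathbb R^{2d+1}$. For large $n$ and every expansion estimator of order $A$, some pair in $\mathcal P_K(B)$ satisfies Eq. (6) with probability at least $1-4/\sqrt n$.*

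### B.2 Proof of Theorem 8

*The pairs.* Index the coordinates by $0$ and by $(i,l)\in\{1,\dots,d\}\times\{1,2\}$. Here $U$ denotes the uniform distribution on the unit vectors with $x_0=0$ and $x_{i,l}=s_{i,l}/\sqrt{2d}$, where $s_{i,l}=\pm1$. For $\theta\in\{1,2\}^d$, put $v_\theta=d^{-1/2}\sum_ie_{i,\theta_i}$ and
$$r_\theta(x)=\Big(\frac B3\langle v_\theta,x\rangle^2+3x_0^2\Big)e^{(1-\|x\|^2)/2}.$$
In any orthonormal coordinates, the functions $x^{\mathbf k}e^{-\|x\|^2/2}/\sqrt{\mathbf k!}$, over multi-indices $\mathbf k$, form an orthonormal basis of the Gaussian RKHS. Thus
$$\|r_\theta\|_K^2=2e(B^2/9+9)\le B^2.$$
We have $r_\theta(e_0)=3$. On the support of $U$, we have $r_\theta=Bt_\theta^2/6$, where $t_\theta=d^{-1}\sum_is_{i,\theta_i}$.

Let $\pi_\theta=r_\theta/(1+r_\theta)$. The mean $U\pi_\theta$ does not depend on $\theta$, and it is at most $B/(6d)\le1/4$. Hence there is a single $m\in[1/3,1/2]$ such that $\bar\mu=mU+(1-m)\delta_{e_0}$ satisfies $\bar\mu\pi_\theta=1/2$ for all $\theta$. Define
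$$P=2\pi_\theta\bar\mu,\qquad P'=2(1-\pi_\theta)\bar\mu.$$
This pair has ratio $r_\theta$, and $Q\ge\frac23\min(\alpha,1-\alpha)U$.

*One Fourier coefficient.* Put $f_\theta=\phi(r_\theta)$ and $\chi_\theta=\prod_is_{i,\theta_i}$. The functions $\chi_\theta$ are orthonormal in $L_2(U)$. For $\theta'\ne\theta$, the function $\chi_{\theta'}$ involves a sign on which $f_\theta$ does not depend, so $U(f_\theta\chi_{\theta'})=0$.

Write $d=2k$ and $Y=k\sqrt{6a}$. When $t_\theta=j/k$, we have $f_\theta=\alpha^{-1}\big(1-Y^2/(j^2+Y^2)\big)$. The partial fraction expansion of $\prod_{j=-k}^k(z-j)^{-1}$, evaluated at $z=iY$, gives
$$\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}\frac{Y^2}{j^2+Y^2}=\binom{2k}k\prod_{j=1}^k\Big(1+\frac{Y^2}{j^2}\Big)^{-1}.$$
Also, $\prod_{j\ge1}(1+Y^2/j^2)=\sinh(\pi Y)/(\pi Y)\le e^{\pi Y}$ and $4^{-k}\binom{2k}k\ge1/(2\sqrt k)$. So the common value $b=U(f_\theta\chi_\theta)$ satisfies
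$$b^2\ge\frac{e^{-\pi d\sqrt{6a}}}{2d}.\tag{18}$$

*Dimension counting.* Fix a space $V$ of dimension at most $n^A$. Let $V'$ be its orthogonal projection in $L_2(U)$ onto the span of the $\chi_\theta$, and let $\Pi$ be the projector onto $V'$. Then
$$\operatorname{dist}_U(f_\theta,V)^2\ge b^2\big(1-\|\Pi\chi_\theta\|_U^2\big),\qquad\sum_\theta\|\Pi\chi_\theta\|_U^2\le n^A.$$
Therefore $\operatorname{dist}_U(f_\theta,V)^2\le b^2/2$ for at most a fraction $2n^A/2^d\le2/n$ of the $\theta$.

*Dependence on the sample.* Draw $2n$ points independently, each from $P$ or $P'$ according to a fair coin. The points are then i.i.d. from $\bar\mu$, whatever $\theta$ is. Conditioning on exactly $n$ heads gives the two-sample experiment, and this event has probability at least $1/(2\sqrt n)$. So any event determined by the pooled sample has probability at most $2\sqrt n$ times its probability under $\bar\mu^{2n}$.

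Now let $V$ be the random space of the estimator. Averaging over $\theta$, we find a $\theta$ for which
$$\Pr\big(\operatorname{dist}_U(f_\theta,V)^2\le b^2/2\big)\le4/\sqrt n.$$
Outside this event, $\|\widehat g-f_\theta\|_Q^2\ge cb^2$. Since $d\le(A+1)\log_2n+2$ and $\pi\sqrt6/\log2<12$, Eq. (18) gives Eq. (6) for large $n$. ∎

## References

F. Bach. A spectral framework for closed-form relative density estimation. arXiv:2605.10668, 2026.

A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In *COLT*, 2014. arXiv:1211.0616.

P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *COLT*, 2020.

T. Kanamori, S. Hido, and M. Sugiyama. A least-squares approach to direct importance estimation. *Journal of Machine Learning Research*, 10, 2009.

R.-R. Liu, J. Fan, L. Shi, and Z.-C. Guo. Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725, 2026.

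D. H. Nguyen, W. Zellinger, and S. V. Pereverzyev. On regularized Radon–Nikodym differentiation. arXiv:2308.07887, 2023.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

A. Rudi, G. D. Canas, and L. Rosasco. On the sample complexity of subspace learning. In *NIPS*, 2013.

S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the zero-one loss. In *COLT*, 2010. arXiv:1005.3681.

A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40, 2011.

L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics*, 60, 2020.

M. Yamada, T. Suzuki, T. Kanamori, H. Hachiya, and M. Sugiyama. Relative density-ratio estimation for robust distribution comparison. arXiv:1106.4729, 2011.

W. Zellinger, S. Kindermann, and S. V. Pereverzyev. Adaptive learning of density ratios in RKHS. arXiv:2307.16164, 2023.

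F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoretical Computer Science*, 473, 2013.
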